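# All Public or All Private: When the Strong Interference Outer Bound Is Tight, and New Capacity Results for the Gaussian Cognitive Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex Gaussian cognitive interference channel in its open regime, where the gain $b$ from the cognitive transmitter to the primary receiver exceeds one. Rini, Kurniawan and Goldsmith showed that a boundary point of the "strong interference" outer bound is achievable under either of two conditions, one for a fully public and one for a fully private primary message. We prove the converse: at positive cognitive rate, if both conditions fail, no code reaches the point. This identifies all channels for which the bound is tight. We also find the largest primary rate at the maximum cognitive rate.

We then determine parts of the capacity region where the bound is not tight. Outside an explicit null set of channels, one of the two schemes is optimal on an interval of cognitive rates ending at the maximum. If the product of the two cross gains is not one, the private scheme with an optimized dirty paper coefficient is optimal at all cognitive rates above a threshold that does not depend on the powers. Finally, for cognitive power $P_1>1$, that scheme is within $2\log\frac{\sqrt{P_1}+1}{\sqrt{P_1}-1}$ of capacity, uniformly in the gains and the primary power.

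**Index Terms:** cognitive interference channel, capacity, rate-splitting, dirty paper coding, strong interference, MMSE.

## I. Introduction

The cognitive interference channel [1] is a two-user interference channel in which the *cognitive* transmitter also knows the message of the *primary* transmitter. The cognitive pair has two ways to remove the primary signal. Its receiver can decode that signal, or its transmitter can pre-code against it. Rate-splitting combines the two, with a public part that is decoded and a private part that is pre-coded against.

In Gaussian noise, capacity is known when the gain $b$ into the primary receiver is at most one [2], [3]. For $b>1$, the "strong interference" outer bound [4] is met by decoding in the "very strong interference" regime [5], and by pre-coding in the "primary decodes cognitive" regime [6]. Broadcast channel bounds give further capacity results when the other cross gain $a$ is zero [8]–[10]. In general, capacity is known to within one bit [6].

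Rini, Kurniawan and Goldsmith [7] enlarged these regimes by using different schemes at different points of the outer bound. They also observed that, within one Gaussian family of schemes, a proper split never reaches a new point. They left open whether other input assignments could do better. The answer is not evident, since splitting is part of the optimal scheme for related discrete channels [11], and the primary codebook could be designed to be easy to pre-code against.

We settle this question for arbitrary codes, and then move away from the outer bound. All our results assume $b>1$ and allow complex $a$.

- The two conditions of [7] together are necessary as well as sufficient (Th. 3). The same argument gives the corner point at the maximum cognitive rate.
- Near that corner, one of the two pure schemes achieves capacity for all channels outside an explicit null set (Th. 4). On some open sets of channels where the outer bound is not tight, this yields the whole capacity region.
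- If $ab\ne1$, pre-coding achieves capacity above a cognitive rate $R_0(a,b)$, for all powers (Th. 5). The dirty paper coefficient is optimized rather than fixed at Costa's value [12], a possibility raised in [6, Sec. VIII].
- For $P_1>1$, the gap to capacity has a bound that decays as $P_1^{-1/2}$ and does not depend on $a$, $b$ or $P_2$ (Th. 6).

The converses follow the information that a code delivers to a family of auxiliary Gaussian receivers. This draws on channel enhancement [13], auxiliary receivers [14] and the MMSE analysis of codes [15]. The corner point problem is the cognitive analogue of the one solved for the classical interference channel in [16], by a different method.

**Paper Organization:** Sec. II defines the channel, Sec. III recalls known results, and Sec. IV evaluates the two schemes. Sec. V proves bounds for an arbitrary code. Sec. VI contains the capacity results, Sec. VII gives examples, and Sec. VIII concludes.

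**Notation**

- Logarithms are natural, and $\bar\alpha=1-\alpha$.
- For a row vector $h$, we write $[h]=h^Hh$.
- $\preceq$ is the positive semidefinite order.

## II. Channel Model

The Gaussian cognitive interference channel (G-CIFC) has outputs
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
with $a\in\mathbb C$, $b>1$ and $Z_i\sim\mathcal{CN}(0,1)$. The messages $W_1,W_2$ are independent and uniform. The input $X_1$ is a function of $(W_1,W_2)$, and $X_2$ is a function of $W_2$. The average powers are at most $P_1,P_2>0$. Receiver $i$ decodes $W_i$, and $\mathcal C$ is the capacity region under vanishing average error.

Put
$$h_0=(0,1),\quad h_1=(1,a),\quad h_2=(b,1),\quad \Gamma_i=[h_i],\quad \kappa=1-ab,$$
so that $h_2=bh_1+\kappa h_0$.

The *matrix* of a code of length $N$ is $K=\mathbb E[XX^H]/N$, where $X\in\mathbb C^{2\times N}$ is the input. We assume that $K$ has diagonal $(P_1,P_2)$. This loses nothing, since we can add to the inputs deterministic sequences orthogonal to each other and to the rows of $\mathbb EX$. Every matrix denoted $K$ below has this diagonal. By compactness, each point of $\mathcal C$ is *achievable with some $K$*, meaning by codes whose matrices converge to $K$.

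Define
$$Q=P_1-\frac{|K_{12}|^2}{P_2},\quad s=a+\frac{K_{12}}{P_2},\quad d=\frac{s}{1+Q},\quad g=h_1-dh_0,\quad \Sigma_i=1+h_iKh_i^H .$$
Then $\Sigma_1=1+Q+|s|^2P_2$. For $Q>0$,
$$K^{-1}=\frac{[h_1-sh_0]}{Q}+\frac{[h_0]}{P_2},\qquad K^{-1}+\Gamma_1=\Big(1+\frac1Q\Big)[g]+\frac{\Sigma_1}{(1+Q)P_2}[h_0].\tag{1}$$
Up to scale, $gX$ is Costa's auxiliary variable for receiver 1.

## III. Known Results for the G-CIFC

**Theorem 1 ("Strong interference" outer bound [4], [6]).** *A pair achievable with $K$ satisfies*
$$R_1\le\log(1+Q),\qquad R_1+R_2\le\log\Sigma_2.\tag{2}$$

Let $K_\alpha$ have off-diagonal entry $\sqrt{\bar\alpha P_1P_2}$. Then $Q=\alpha P_1$ and
$$\Sigma_1(\alpha)=1+P_1+|a|^2P_2+2\,\mathrm{Re}(a)\sqrt{\bar\alpha P_1P_2},\qquad \Sigma_2(\alpha)=1+b^2P_1+P_2+2b\sqrt{\bar\alpha P_1P_2}.$$
The upper boundary of the union of the regions (2) consists of the points
$$\mathsf A_\alpha:\quad R_1=\log(1+\alpha P_1),\quad R_1+R_2=\log\Sigma_2(\alpha),\qquad\alpha\in[0,1].$$
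The point $\mathsf A_0$ is always achievable.

**Theorem 2 (Partial achievability of the outer bound [5]–[7]).** *The point $\mathsf A_\alpha$ is achievable if*
$$\Sigma_1(\alpha)\ge\Sigma_2(\alpha)\tag{3}$$
*or*
$$|\kappa|^2P_2(1+\alpha P_1)\ge(b^2-1)\Sigma_1(\alpha).\tag{4}$$

The capacity result of [7] covers $[0,1]$ by the two intervals on which these conditions hold.

## IV. Inner Bound

Scheme (F) of [6], restated in [7, Sec. IV], achieves the rates satisfying
$$\begin{aligned}R_1&\le\min\{I(Y_1;U_{1c}|U_{2c})-I(U_{1c};X_2|U_{2c}),\ I(Y_2;U_{1c},X_2|U_{2c})\},\\ R_1+R_2&\le\min\{I(Y_2;X_1,X_2),\ I(Y_2;X_2|U_{1c},U_{2c})+I(Y_1;U_{1c},U_{2c})\},\\ 2R_1+R_2&\le I(Y_2;U_{1c},X_2|U_{2c})+I(Y_1;U_{1c},U_{2c})-I(U_{1c};X_2|U_{2c}).\end{aligned}$$
We use two Gaussian assignments.

*Public scheme.* Taking $U_{2c}=X_2$ and $U_{1c}=X_1$ gives
$$R_1\le\log(1+Q),\qquad R_1+R_2\le\log\min\{\Sigma_1,\Sigma_2\}.$$
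Let $\mathcal R_{\rm pub}$ be the union of these regions over $K$.

*Private scheme.* A *design* is a matrix $K\succ0$ and a vector $w$ with $w^HK^{-1}w=1$. Then $K=ww^H+uu^H$ for some vector $u$. Take $U_{2c}$ constant and $X=uU_{1c}+wU'$, with $U_{1c},U'$ independent $\mathcal{CN}(0,1)$. For $i=0,1,2$ write
$$w_i=h_iw,\quad u_i=h_iu,\quad J=\frac1{1+|w_1|^2},\quad m=\sqrt J\,w,\quad m_i=h_im.$$
Thus $J=1-|m_1|^2$. The region becomes
$$R_1\le\log r,\qquad R_1+R_2\le\log\min\{f,\Sigma_2\},$$
where
$$r=\Sigma_1|m_0|^2/P_2,\qquad f=\Sigma_1(J+|m_2|^2).$$
Let $\mathcal R_{\rm pri}$ be the closure of the union over designs with $r\ge1$.

For fixed $K$, designs correspond to the vectors $m$ with $m^H(K^{-1}+\Gamma_1)m=1$. By (1), this condition reads
$$\Big(1+\frac1Q\Big)|m_1-dm_0|^2+\frac r{1+Q}=1.\tag{5}$$
Hence $r\le1+Q$, with equality exactly for *Costa's design*, $gm=0$. For that design $f$ equals
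$$F=\Sigma_1+(1+Q)P_2\big(|bd+\kappa|^2-|d|^2\big)=\Sigma_2+Q\Big(|\kappa|^2P_2-\frac{(b^2-1)\Sigma_1}{1+Q}\Big).\tag{6}$$
For $\alpha>0$, condition (4) therefore says that $F\ge\Sigma_2$ at $K_\alpha$.

By (1), every design has
$$JQ=|m_1-sm_0|^2+Q|m_0|^2/P_2,\qquad r=|sm_0|^2+(Q+1)|m_0|^2/P_2.$$
The triangle inequality then gives
$$\big|\sqrt r-\sqrt{JQ}\big|\le\big(|m_1|^2+|m_0|^2/P_2\big)^{1/2}\le1.\tag{7}$$

## V. Bounds for an Arbitrary Code

Fix a code with matrix $K$. For a $2\times2$ matrix $\Gamma\succeq0$, let $Y_\Gamma=\Gamma^{1/2}X+Z$, with i.i.d. $\mathcal{CN}(0,1)$ noise. Then $Y_{\Gamma_i}$ is equivalent to $Y_i$ for $i=1,2$, and $Y_\Gamma$ is a degraded version of $Y_{\Gamma'}$ when $\Gamma\preceq\Gamma'$. Define
$$I(\Gamma)=\tfrac1NI(X;Y_\Gamma|W_1),\qquad I_0(\Gamma)=\tfrac1NI(X;Y_\Gamma),\qquad V(\Gamma)=I_0(\Gamma)-I(\Gamma)=\tfrac1NI(W_1;Y_\Gamma).$$
Let $M(\Gamma)$ and $M_0(\Gamma)$ be the $2\times2$ MMSE matrices of $X$, averaged over time, given $(Y_\Gamma,W_1)$ and given $Y_\Gamma$ respectively. Both are continuous and nonincreasing in $\Gamma$. The I-MMSE relation [19] and linear estimation give
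$$\mathrm dI=\mathrm{tr}(M\,\mathrm d\Gamma),\qquad \mathrm dI_0=\mathrm{tr}(M_0\,\mathrm d\Gamma),\qquad M\preceq M_0\preceq(K^{-1}+\Gamma)^{-1},\tag{8}$$
the last inequality for $K\succ0$. Since $W_1$ is independent of $X_2$,
$$V(\Gamma)\le\tfrac1NI(X_1;Y_\Gamma|X_2)\le\log(1+\Gamma_{11}Q).\tag{9}$$
Along a reliable sequence of codes, Fano's inequality gives
$$R_1\le V(\Gamma_1)+o(1),\qquad R_2\le I(\Gamma_2)+o(1).\tag{10}$$

The first lemma extends Costa's concavity of entropy power [17] to indefinite directions. Its proof uses the Cauchy–Schwarz step of [18].

**Lemma 1 (Concavity).** *The function $I$ is concave. If $\det(\Gamma'-\Gamma)\le0$, then*
$$I(\Gamma')-I(\Gamma)\le\log\big(1+\mathrm{tr}\,M(\Gamma)(\Gamma'-\Gamma)\big).$$

*Proof.* By continuity, assume $\Gamma,\Gamma'\succ0$. View $X$ as a real vector of dimension $4N$, with posterior covariance $\Phi$ given the output and $W_1$. Along the segment from $\Gamma$ to $\Gamma'$, the real SNR matrix moves in a fixed direction $H$. The gradient and Hessian formulas [19]–[21] state that
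$$I'=\frac{\mathbb E\,\mathrm{tr}(\Phi H)}{2N},\qquad I''=-\frac{\mathbb E\,\mathrm{tr}(\Phi H\Phi H)}{2N}\le0.$$
If $\det(\Gamma'-\Gamma)\le0$, then $H$ has at most $2N$ eigenvalues of each sign, and so does $\Phi^{1/2}H\Phi^{1/2}$. Cauchy–Schwarz, applied to the eigenvalues having the sign of the trace, gives $(\mathrm{tr}\,\Phi H)^2\le2N\,\mathrm{tr}(\Phi H\Phi H)$. Thus $I''\le-(I')^2$. So $\exp I$ is concave on the segment and lies below its tangent. ∎

The next lemma says that a code near the interference-free rate must nearly reveal Costa's variable $gX$ to a slightly enhanced cognitive receiver.

**Lemma 2 (Rigidity of dirty paper coding).** *Let $Q>0$, $\beta>0$ and $\beta\ge|d|^2$. Put $A_\gamma=\Gamma_1+\gamma\beta[h_0]$. Then*
$$\int_0^\infty\frac{gM(A_\gamma)g^H}{(1+\gamma)^2}\,\mathrm d\gamma\le\log(1+Q)-V(\Gamma_1).$$

*Proof.* Let $t=\gamma/(1+\gamma)$ and
$$B_\gamma=A_\gamma-t[g]=\frac{[g+(1+\gamma)dh_0]}{1+\gamma}+\gamma(\beta-|d|^2)[h_0]\succeq0.$$
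By (1) and (8), $gM_0(B_\gamma)g^H\le Q/(1+(1-t)Q)$. Using also $M_0\succeq M$ and $M(B_\gamma)\succeq M(A_\gamma)$, we get
$$\frac{\mathrm dV(B_\gamma)}{\mathrm d\gamma}=\mathrm{tr}\,(M_0-M)\big(\beta[h_0]-t'[g]\big)\ge t'\,gM(A_\gamma)g^H+\frac{\mathrm d}{\mathrm d\gamma}\log\big(1+(1-t)Q\big).$$
Integrate from $0$ to $\gamma$. By (9), $V(B_\gamma)\le\log(1+(1-t)Q)$. Since $t'=(1+\gamma)^{-2}$, letting $\gamma\to\infty$ finishes the proof. ∎

**Lemma 3 (A sum-rate bound at the cognitive receiver).** *Suppose $Q>0$ and $|bd+\kappa|<|d|$. Put*
$$c=b+\kappa/d,\qquad\nu=1-|c|^2,\qquad L=b^2-1+2|bc-1|^2/\nu.$$
*Every pair achievable with $K$ satisfies*
$$R_1+R_2\le\log\Sigma_1+\frac{2L}\nu\big(\log(1+Q)-R_1\big).$$

*Proof.* The hypothesis is open and the constants are continuous in $K$, so we may work with each code's own matrix. Take $\beta=|d|^2$. Since $h_1=g+dh_0$ and $h_2=bg+c\,dh_0$, completing the square gives
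$$\Gamma_2-A_\gamma\preceq L[g]-\tfrac12(\nu+\gamma)\beta[h_0].$$
Let $\psi(\gamma)=I(\Gamma_2)-I(A_\gamma)$. Concavity of $I$ and (8) give
$$\psi\le L\,gM(A_\gamma)g^H+\tfrac12(\nu+\gamma)\psi'.$$
As $\nu+\gamma\ge\nu(1+\gamma)$, it follows that
$$-\Big(\frac{\psi}{(\nu+\gamma)^2}\Big)'\le\frac{2L\,gM(A_\gamma)g^H}{\nu^3(1+\gamma)^2}.$$
The function $\psi$ is bounded above. Integration and Lem. 2 therefore give $\psi(0)\le\frac{2L}{\nu}(\log(1+Q)-V(\Gamma_1))$. By (10), $R_1+R_2\le I_0(\Gamma_1)+\psi(0)+o(1)$, and $I_0(\Gamma_1)\le\log\Sigma_1$. ∎

## VI. New Capacity Results

### A. When the outer bound is tight

**Theorem 3 (All public or all private).** *For $\alpha\in(0,1]$, the point $\mathsf A_\alpha$ is achievable if and only if (3) or (4) holds.*

*Moreover, at $R_1=\log(1+P_1)$ the largest achievable primary rate is*
$$R_2=\log\frac{\min\{\Sigma_2,\max\{\Sigma_1,F\}\}}{1+P_1},\tag{11}$$
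*with $\Sigma_1,\Sigma_2,F$ evaluated at $K=\mathrm{diag}(P_1,P_2)$.*

*Proof.* We first show that a pair achievable with $K$, for which $R_1=\log(1+Q)>0$, satisfies
$$R_1+R_2\le\log\max\{\Sigma_1,F\}.\tag{12}$$
Fix $\beta>|d|^2$ and $\gamma>0$. Pass to a subsequence of codes on which $M(A_\gamma)$ converges to some $M$. Lem. 2, (10) and the monotonicity of $M(A_\gamma)$ in $\gamma$ give $gMg^H=0$. Also $M\preceq(K^{-1}+\Gamma_1)^{-1}$. Hence $M=t\,mm^H$, where $m$ is Costa's design and $t\in[0,1]$.

The matrix $\Gamma_2-A_\gamma$ has first diagonal entry $b^2-1>0$ and is nonpositive on the kernel of $h_2$. Its determinant is therefore nonpositive. By (10), $V(\Gamma_1)\le V(A_\gamma)$ and Lem. 1,
$$R_1+R_2\le\log\det(\mathrm{Id}+KA_\gamma)+\log\big(1+t(|m_2|^2-|m_1|^2)\big).$$
The last term is at most $\log\max\{1,F/\Sigma_1\}$. Letting $\gamma\to0$ proves (12).

Suppose $\mathsf A_\alpha$ is achievable with $K$. Then (2) gives $|K_{12}|\le\sqrt{\bar\alpha P_1P_2}\le\mathrm{Re}\,K_{12}$, so $K=K_\alpha$. Now (12) forces $\max\{\Sigma_1,F\}\ge\Sigma_2$, which is (3) or (4). Sufficiency is Th. 2.

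If $R_1=\log(1+P_1)$, then $K$ is diagonal. The converse for (11) follows from (2) and (12), and the better of the two schemes attains it. ∎

Condition (3) is affine in $\sqrt{\bar\alpha}$, and the difference of the two sides of (4) is concave in $\sqrt{\bar\alpha}$. This gives a finite test, which is the one underlying [7].

**Corollary 1.** *The "strong interference" outer bound is the capacity region if and only if either (3) holds on all of $[0,1]$, or (4) holds at both endpoints of the interval on which (3) fails.*

### B. An optimality test for the private scheme

Fix $0<R<\log(1+P_1)$. Call a design *optimal at rate $R$* if it maximizes $\min\{f,\Sigma_2\}$ subject to $\log r\ge R$. One exists by compactness, because the constraint forces $Q\ge\exp R-1$. Fix such a design.

Let $\xi=w^HK^{-1}$ and $\eta=u^HK^{-1}$. These rows are dual to the basis $(w,u)$, and $K^{-1}=[\xi]+[\eta]$. Give each $\Gamma\succeq0$ the coordinates $(p,\theta,e)$ defined by
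$$K^{-1}+\Gamma=\frac{[\xi+\theta\eta]}{1-p}+(1+e)[\eta].\tag{13}$$
We identify the triple $\Pi=(p,\theta,e)$ with the matrix
$$\begin{pmatrix}p&\theta\\ \theta^*&e\end{pmatrix}=(w\ u)^H\,\Gamma T^{-1}\,(w\ u),\qquad T=\mathrm{Id}+ww^H\Gamma.$$
For invertible $\Gamma$ we have $\Gamma T^{-1}=(\Gamma^{-1}+ww^H)^{-1}$. So $\Gamma\mapsto\Pi$ is a bijection onto $\{\Pi\succeq0,\ p<1\}$ that preserves the order in both directions. It also preserves the sign of the determinant of a difference, since $\det T>0$ and
$$\Gamma'T'^{-1}-\Gamma T^{-1}=T'^{-H}(\Gamma'-\Gamma)T^{-1}.\tag{14}$$

The two receivers have coordinates $\Pi_i=(p_i,\theta_i,e_i)$, where
$$p_i=\frac{|w_i|^2}{1+|w_i|^2},\qquad\theta_i=\frac{u_iw_i^*}{1+|w_i|^2},\qquad e_i=\frac{|u_i|^2}{1+|w_i|^2}.$$
Put $\theta_0=u_0/w_0$ and $E_0=1+|\theta_0|^2$. Then
$$r=\frac{1+e_1}{E_0},\qquad f=\frac{1+e_1}{1-p_2},\qquad\Sigma_i=\frac{1+e_i}{1-p_i}.$$

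**Lemma 4 (Stationarity).** *There are $x,y,\lambda\ge0$ with $x+y=1$ such that, with $\ell=y+xp_2-p_1$,*
$$\theta_1=x\theta_2+y\theta_0,\qquad\frac{\Gamma_1}{\Sigma_1}+\lambda\frac{\Gamma_2}{\Sigma_2}+\ell[\xi]\ \text{ is diagonal}.\tag{15}$$
*Further, $x>0$ implies $e_1\le e_2$, $\lambda>0$ implies $e_2\le e_1$, and $y>0$ implies $\log r=R$.*

*Proof.* The Fritz John conditions make $y\log r+x\log f+\lambda\log\Sigma_2$ stationary, with the stated complementary slackness. Since $\Sigma_2$ has no stationary point, we can normalize $x+y=1$. Varying $w$ by a complex multiple of $u$ gives the first equation. For the second, vary $K$ by an off-diagonal matrix $H$, and multiply $w$ by $1+\frac12\mathrm{tr}([\xi]H)$ to preserve $w^HK^{-1}w=1$ to first order. ∎

Now take an arbitrary code, whose matrix $K'$ need not equal $K$. Write $\langle G\rangle=\mathrm{tr}\,G(K'-K)$. Let $D(\Gamma)$ be $1/N$ times the relative entropy of the law of $Y_\Gamma$ with respect to its law under i.i.d. $\mathcal{CN}(0,K)$ inputs. Both $D$ and $V$ are nonnegative and nondecreasing in $\Gamma$. Define
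$$\phi=I+\log(1-p)-p\langle[\xi]\rangle.$$
Evaluating the Gaussian log-density and using (13) gives
$$\begin{aligned}D+V&=\log\det(\mathrm{Id}+K\Gamma)-I+\big\langle K^{-1}-K^{-1}(K^{-1}+\Gamma)^{-1}K^{-1}\big\rangle\\&=\log(1+e)-\phi+\langle[\eta]\rangle-\frac{\langle[\eta-\theta^*\xi]\rangle}{1+e}.\end{aligned}\tag{16}$$
We regard these as functions of $\Pi$. Write $\phi_p,\phi_e$ for partial derivatives, and $\nabla\phi(\Pi)\cdot\Lambda$ for the derivative in the direction $\Lambda$.

**Lemma 5 (Properties of $\phi$).**

(a) *$\phi_e\ge0$. Increasing $p$ decreases $\phi$ by at least as much as it increases $D$.*

(b) *If $\Pi\preceq\Pi'$ and $\Lambda\succeq0$, then $\nabla\phi(\Pi')\cdot\Lambda\le\nabla\phi(\Pi)\cdot\Lambda$. In particular, $\phi$ is concave along semidefinite directions.*

(c) *If $\det(\Pi'-\Pi)\le0$, then*
$$\phi(\Pi')\le\phi(\Pi)+\nabla\phi(\Pi)\cdot(\Pi'-\Pi)-\frac{\phi_e(\Pi)}{1-p}\det(\Pi'-\Pi).$$

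*Proof.* By (8) and (14), the gradient of $I+\log(1-p)$ with respect to $\Gamma T^{-1}$ is
$$TMT^H-(1+w^H\Gamma w)\,ww^H.\tag{17}$$
Thus $\phi_e=\eta M\eta^H\ge0$. By (16), $D+V+\phi$ does not depend on $p$. This proves (a). In (b) and (c) we may omit the linear term of $\phi$.

For (b), represent the observation as $\Gamma X+Z_\Gamma$, where $Z_\Gamma$ has i.i.d. $\mathcal{CN}(0,\Gamma)$ columns. Then $TMT^H$ is the MMSE matrix of $X-ww^HZ_\Gamma$, which differs from $TX$ by a function of the observation. Realize the receiver $\Gamma+H$, for $H\succeq0$, by adding an observation $HX+Z_H$ with independent noise. The new target is $X-ww^H(Z_\Gamma+Z_H)$. The old estimator has error matrix $TMT^H+(w^HHw)ww^H$ for this target. The optimal estimator does no worse, so (17) is nonincreasing in $\Gamma$.

For (c), Lem. 1 gives
$$\exp\big(\phi(\Pi')-\phi(\Pi)\big)\le\frac{1-p'}{1-p}\big(1+\mathrm{tr}\,M(\Gamma'-\Gamma)\big).$$
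Write $\Pi'-\Pi=(\Delta_p,\Delta_\theta,\Delta_e)$ and $q=\xi+\theta\eta$. By (13),
$$(1-p')(\Gamma'-\Gamma)=\frac{\Delta_p[q]}{1-p}+\Delta_\theta q^H\eta+\Delta_\theta^*\eta^Hq+\big((1-p)\Delta_e-\det(\Pi'-\Pi)\big)[\eta].$$
Substitute this above. The terms linear in $\Pi'-\Pi$ form the differential of $\phi$, and $\log(1+z)\le z$ finishes the proof. ∎

**Lemma 6 (Optimality test).** *The regions $\mathcal C$ and $\mathcal R_{\rm pri}$ agree on the line $R_1=R$ if one of the following holds:*

(i) *$x=0$;*

(ii) *$|\theta_0|+\sqrt{|\theta_1-\theta_0|\,|\theta_2-\theta_0|}<\sqrt{p_2e_1}$;*

(iii) *$x,y>0$, $\theta_2\ne0$, and the numbers defined by $\zeta=\theta_0/\theta_2$ and $e_1/e_2=x+y\varepsilon$ satisfy $\varepsilon>0$ and $|\zeta|\le10^{-4}\varepsilon$.*

*Proof.* We show that all achievable pairs satisfy
$$yR_1+(x+\lambda)(R_1+R_2)\le y\log r+x\log f+\lambda\log\Sigma_2.\tag{18}$$
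Then $x+\lambda>0$, since otherwise (18) would exclude $R_1=\log(1+P_1)$. By complementary slackness, (18) at $R_1=R$ reads $R_1+R_2\le\log\min\{f,\Sigma_2\}$, as required.

*Step 1: reduction.* Let $B=(p,\theta_0,e)$ be any receiver with $\theta$-coordinate $\theta_0$. Since $h_0=w_0(\xi+\theta_0\eta)$, equation (1) gives
$$[\eta-\theta_0^*\xi]/E_0=[h_1-sh_0]/Q.$$
Evaluating (13) on the kernel of $h_0$ shows that this receiver has $1+\Gamma_{11}Q=(1+e)/E_0$.

Put $z=\langle K^{-1}\rangle$. The code's own value of $Q$ is at most $(h_1-sh_0)K'(h_1-sh_0)^H=Q(1+z)$. So (9) and the concavity of the logarithm give
$$V(B)\le\log\frac{1+e}{E_0}+\Big(1-\frac{E_0}{1+e}\Big)z.$$
Together with (16), this yields
$$D(B)\ge\log E_0-\phi(B)-\langle[\xi]\rangle.$$
At $\Gamma_1$, the bracket in the first line of (16) equals $\langle\Gamma_1\rangle/\Sigma_1$. Using $D(\Pi_1)\ge yD(\Pi_1)$, we obtain
$$V(\Gamma_1)+xI(\Gamma_2)\le y\log r+x\log f+\big\langle\Gamma_1/\Sigma_1+\ell[\xi]\big\rangle+\Xi(\Pi_1),$$
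where
$$\Xi(\Pi)=x\phi(\Pi_2)+y\phi(B)-\phi(\Pi)+y\big(D(B)-D(\Pi)\big).$$
Apply (10), and add $\lambda$ times the consequence $R_1+R_2\le\log\Sigma_2+\langle\Gamma_2\rangle/\Sigma_2+o(1)$ of (2). The brackets cancel by (15), since $K'-K$ is off-diagonal. It remains to choose $B$ so that $\Xi(\Pi_1)\le0$.

Any receiver $\tilde\Pi=(\tilde p,\theta_1,e_1)\succeq0$ has $\tilde p\ge p_1$, because $\Pi_1$ is singular and $e_1>0$. By Lem. 5(a), $\Xi(\Pi_1)\le\Xi(\tilde\Pi)$. So it suffices to show $\Xi(\tilde\Pi)\le0$ for one such $\tilde\Pi$.

*Step 2: cases (i) and (ii).* In case (i), take $B=\Pi_1$.

In case (ii), use $\theta_1-\theta_0=x(\theta_2-\theta_0)$ to choose $p\in(0,p_2)$ with
$$\frac{|\theta_0|^2}p+\frac{x|\theta_2-\theta_0|^2}{p_2-p}\le e_1.$$
Define the positive semidefinite matrices
$$B=\Big(p,\ \theta_0,\ \frac{|\theta_0|^2}p\Big),\qquad\Lambda=\Big(p_2-p,\ \theta_2-\theta_0,\ \frac{|\theta_2-\theta_0|^2}{p_2-p}\Big).$$
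Let $\tilde\Pi$ be $B+x\Lambda$ with its last coordinate raised to $e_1$. Then $\tilde\Pi\succeq B$, so $D(B)\le D(\tilde\Pi)$. The matrix $B+\Lambda\succeq0$ agrees with the singular matrix $\Pi_2$ in its first two coordinates, so its last coordinate is at least $e_2$. By Lem. 5(a) and (b),
$$x\phi(\Pi_2)+y\phi(B)\le x\phi(B+\Lambda)+y\phi(B)\le\phi(B+x\Lambda)\le\phi(\tilde\Pi).$$

*Step 3: case (iii).* Here $\varepsilon\le1$, because $e_1\le e_2$. If $x\le\frac12$, then
$$(|\zeta|+\sqrt x\,|1-\zeta|)^2\le x+8|\zeta|<x+y\varepsilon,$$
which is (ii). So assume $x>\frac12$.

Measure $p,\theta,e$ in units of $p_2,\theta_2,e_2$. This is a congruence of matrices, and it turns $\Pi_2$ into $(1,1,1)$. Lem. 5 stays valid in these units, since $p_2/(1-p_2p)\le1/(1-p)$ for $p<1$. Put $t=\varepsilon/100$, $\delta=t/100$, and
$$\tilde\Pi=(x-y\varepsilon/8,\ x+y\zeta,\ x+y\varepsilon),\qquad\Pi^\circ=(t,t,t),\qquad B=(\delta,\zeta,\delta).$$
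We have $\tilde\Pi\succeq\Pi^\circ$, because the difference has positive diagonal and determinant at least
$$y(x-t)(7\varepsilon/8-2\delta)-y^2(\varepsilon^2/8+\delta^2)>0.$$
We bound the terms of $\Xi(\tilde\Pi)$ through the derivatives at $\Pi^\circ$. Let $\mu_p=-\phi_p(\Pi^\circ)\ge0$ and $\mu_e=\phi_e(\Pi^\circ)\ge0$.

First, let
$$\Lambda=\Big(1+\frac\varepsilon8,\ 1-\zeta,\ \frac{|1-\zeta|^2}{1+\varepsilon/8}\Big)\succeq0.$$
As in Step 2, $\phi(\Pi_2)\le\phi(\tilde\Pi+y\Lambda)$. Concavity along $\Lambda$ and along $\tilde\Pi-\Pi^\circ$ gives
$$x\phi(\Pi_2)+y\phi(\Pi^\circ)-\phi(\tilde\Pi)\le y\,\nabla\phi(\tilde\Pi)\cdot(x\Lambda+\Pi^\circ-\tilde\Pi).$$
The direction on the right has first coordinates $(t+\varepsilon/8,\ t-\zeta)$ and last coordinate at most $t-x\varepsilon/10<0$. Raise the last coordinate to obtain $\Theta=(t+\varepsilon/8,\ t-\zeta,\ t/10)\succeq0$. By Lem. 5(a) and (b),
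$$x\phi(\Pi_2)+y\phi(\Pi^\circ)-\phi(\tilde\Pi)\le y\,\nabla\phi(\Pi^\circ)\cdot\Theta.\tag{19}$$

Second, $0\le-\det(B-\Pi^\circ)\le4t\delta$, so Lem. 5(c) gives
$$\phi(B)-\phi(\Pi^\circ)\le\nabla\phi(\Pi^\circ)\cdot(B-\Pi^\circ)+8t\delta\mu_e.\tag{20}$$

Third, let $C_0=(2\delta,2\delta,2\delta)$, $C_1=(10\delta,2\delta,2\delta)$ and $C_2=(t/2,t,3t)$. Then $C_0\preceq\tilde\Pi$ and $B\preceq C_1\preceq C_2$. By Lem. 5(a) and (b),
$$D(B)-D(\tilde\Pi)\le D(C_1)-D(C_0)\le\phi(C_0)-\phi(C_1)\le-8\delta\,\phi_p(C_2).$$
By Lem. 5(b), (a) and (c), in that order,
$$-\tfrac t2\phi_p(C_2)\le\phi(C_2)-\phi(t,t,3t)\le\phi(C_2)-\phi(\Pi^\circ)\le\tfrac t2\mu_p+(2t+2t^2)\mu_e.$$
Hence
$$D(B)-D(\tilde\Pi)\le8\delta(\mu_p+5\mu_e).\tag{21}$$

Combine (19)–(21). The $\theta$-derivatives cancel, leaving
$$\Xi(\tilde\Pi)/y\le-(\varepsilon/8-7\delta)\mu_p-(0.9t-41\delta-8t\delta)\mu_e\le0.\qquad∎$$

Both $\mathcal C$ and $\mathcal R_{\rm pri}$ are closed and are preserved by lowering $R_1$. So agreement for all $R$ close to $\log(1+P_1)$ extends to that endpoint.

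### C. Capacity near the maximum cognitive rate

**Theorem 4 (A pure scheme is optimal near the corner).**

(a) *If $|1+\kappa P_1|>|a|$, there is $R_*<\log(1+P_1)$ such that $\mathcal C$ and $\mathcal R_{\rm pri}$ agree for $R_1\ge R_*$.*

(b) *If $|1+\kappa P_1|<|a|$, the same holds with $\mathcal R_{\rm pub}$, except possibly when $a$ is a negative real number and $(|a|^2-1)P_2=(b^2-1)P_1$.*

*In each case, one value of $R_*$ works for all channels in a neighborhood of the given one.*

*Proof.* At $K=\mathrm{diag}(P_1,P_2)$ we have $d=a/(1+P_1)$ and $bd+\kappa=(1+\kappa P_1)/(1+P_1)$.

(a) Let $R\to\log(1+P_1)$, and let the channel parameters converge to the given ones. By (5), every limit of optimal designs is Costa's design for the diagonal matrix. This design maximizes $r$, so $\theta_1=\theta_0$ there. It has $p_2>p_1$ by hypothesis. Thus $|\theta_0|=\sqrt{p_1e_1}<\sqrt{p_2e_1}$. Condition (ii) of Lem. 6 holds at the limit, and hence near it.

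(b) Compare $\Sigma_1$ and $\Sigma_2$ at the diagonal matrix. Choose a unit complex number $z$ such that $\mathrm{Re}(a^*z)>0$ if $\Sigma_1\le\Sigma_2$, and $\mathrm{Re}\,z>0$ if $\Sigma_1\ge\Sigma_2$. This is possible outside the excluded case.

Let $(R_1,R_2)$ be achievable with $K$, and put $\rho=\sqrt{P_2(1+P_1-\exp R_1)}$. By (2), $|K_{12}|\le\rho$. Define $K^\star$ by $K^\star_{12}=K_{12}+tz$, with $t\ge0$ chosen so that $|K^\star_{12}|=\rho$. Then
$$\log(1+Q)-R_1\le(\rho^2-|K_{12}|^2)/P_2\le2\rho t/P_2.$$
Take $\rho$ small, so that Lem. 3 applies at $K$ with bounded $L/\nu$.

If $\Sigma_1(K^\star)\le\Sigma_2(K^\star)$, then $\mathrm{Re}(a^*z)>0$, and
$$\log\Sigma_1(K^\star)-\log\Sigma_1(K)\ge2t\,\mathrm{Re}(a^*z)/\Sigma_1(K^\star).$$
For small $\rho$, Lem. 3 therefore gives $R_1+R_2\le\log\Sigma_1(K^\star)$. Otherwise $\mathrm{Re}\,z>0$, and (2) gives $R_1+R_2\le\log\Sigma_2(K^\star)$. In both cases the public scheme with $K^\star$ achieves the pair. With $z$ fixed, these estimates are uniform over nearby channels. ∎

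### D. Capacity above a threshold independent of the powers

**Theorem 5 (Pre-coding is optimal above a fixed rate).** *Let $ab\ne1$.*

(a) *There is a finite $R_0(a,b)$ such that, for all $P_1,P_2>0$, the regions $\mathcal C$ and $\mathcal R_{\rm pri}$ agree for $R_1\ge R_0(a,b)$.*

(b) *They also agree whenever*
$$\exp(R_1)-\exp(R_1/2)>\frac{6b}{|1-ab|}\Big(|a|+\sqrt{\frac{1+P_1}{P_2}}\Big).$$

*Proof.* Take a design optimal at rate $R=R_1<\log(1+P_1)$. Put
$$\sigma=r^{-1/2},\quad k=\kappa m_0/b\ne0,\quad n=m_1+k=m_2/b,\quad v=\sqrt J\,u_1,\quad\tau=\theta_0/v.$$
Then $|v|^2=e_1\ge r-1$ and $|\tau|\le\sigma$. Also $\theta_1=vm_1^*$, $u_0=\tau m_0u_1$ and $u_2=bu_1(1+k\tau)$. Hence
$$\frac{e_2}{e_1}=\frac{b^2|1+k\tau|^2}{J+b^2|n|^2},\qquad1-p_2=\frac J{J+b^2|n|^2},\qquad n\theta_2=p_2v(1+k\tau).\tag{22}$$

For fixed $K$ and $m_0$, equation (5) puts $m_1$ on a circle with center $dm_0$ and some radius $\rho$. We may choose $m_1$ to maximize $f$ on this circle. Since $f$ increases with $|(1-b^{-2})m_1+k|$, the radius then points along $(1-b^{-2})dm_0+k$, whenever this is nonzero. Consequently
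$$|n|\ge\rho+|k|-|dm_0|\ge|m_1|+|k|-2|dm_0|,\qquad|dm_0|\le\frac{\sqrt r}{1+Q}\le\sigma.\tag{23}$$

*Proof of (a).* Let $R$ be large. All implied constants depend only on $(a,b)$.

*Step 1: $|n|\ge|m_1|$.* Suppose not. Then $|k|<2|m_1|$. By (7), $J\ge r/(4Q)$, so (23) gives $|k|=O(\sigma J)$. We construct a better design.

Keep $u_0$ and $w_0$. Replace $w_1$ by the number $w_1'$ with the phase of $\kappa w_0$ and modulus $|w_1|-|\kappa w_0|/(2b)$. Replace $u_1$ by $\omega u_1$, where $\omega=\sqrt{J(1+|w_1'|^2)}$. Then $e_1$ and $r$ are unchanged, $|w_2'|>b|w_1|>|w_2|$, and
$$\tfrac12|k||m_1|\le1-\omega^2\le|k|.$$
The new cognitive power is $|u_1|^2|\omega-a\tau m_0|^2+|w_1'-aw_0|^2$. Its first term has dropped by at least $e_1|k||m_1|/(4J)$. Its second has grown by at most $4|a||m_0||m_1|/J=O(|k||m_1|/J)$. For large $R$, the power has therefore not increased.

Raise $\omega$ until the power equals $P_1$. This can only increase $e_1$, so the new values satisfy $r'\ge r$ and $f'>f$. The new vectors are linearly independent, since parallel vectors would give $r'<1$. Moreover, for large $R$,
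$$J|u_2'|^2\ge e_1b^2\big(1-O(\sigma J)\big)>e_1\big(b^2-(b^2-1)J\big)>Je_1(1+|w_2|^2).$$
Thus $\Sigma_2'>(1+e_1)(1+|w_2|^2)=f$. So $\min\{f',\Sigma_2'\}>f$, contradicting optimality.

*Step 2: the test is met.* By Lem. 6(i) we may assume $x>0$, so $e_1\le e_2$. Then (22) gives $|k|-1\le|n|\le1+\sigma|k|$, so $k$ and $m_0$ are $O(1)$. Step 1 gives $n\ne0$ and $p_2>p_1$. Hence $|\theta_2|>|\theta_1|$ and $y>0$. We verify Lem. 6(iii) by showing that $\varepsilon>0$ and $|\zeta|=O(\sigma\varepsilon)$.

If $e_1=e_2$, then $\varepsilon=1$. By (22), $1-p_2\le b^{-2}+O(\sigma)$, so $|\zeta|=|\tau|/\sqrt{p_2}=O(\sigma)$.

If $e_1<e_2$, then $\lambda=0$. In the original coordinates,
$$\xi=\frac{(-\tau m_0,\ 1-a\tau m_0)}{w_0(1-\tau m_1)}.$$
The second condition in (15) therefore gives
$$|\ell\tau|\,|1-a\tau m_0|=\frac{|a||m_0||1-\tau m_1|^2}{1+e_1},$$
so $|\ell\tau|=O(\sigma^2|k|)$. The first condition gives
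$$xp_2=\frac{n(m_1^*-y\tau)}{1+k\tau}=p_1+O(|k|)+O(\sigma y).$$
Thus $\ell=y(1+O(\sigma))+O(|k|)$, and it follows that
$$y|\tau|=O(\sigma|k|).\tag{24}$$
Next, by (15) and (22),
$$y(\varepsilon-\zeta)=\frac{e_1}{e_2}-\frac{\theta_1}{\theta_2}=\frac v{\theta_2}\Big(\frac{k(1-\tau m_1)}{1+k\tau}\Big)^*,\qquad y\zeta=\frac v{\theta_2}\,y\tau.$$
Adding these and using (24),
$$y\varepsilon=\frac v{\theta_2}k^*\big(1+O(\sigma)\big)=\frac{nk^*}{p_2}\big(1+O(\sigma)\big).$$
By Step 1, $2\,\mathrm{Re}(nk^*)=|n|^2+|k|^2-|m_1|^2>0$. As $\varepsilon$ is real, it is positive. Finally, $|\zeta|/\varepsilon=O(y|\tau|/|k|)=O(\sigma)$.

*Proof of (b).* Since $\sqrt{\Sigma_1}\le\sqrt{1+P_1}+|a|\sqrt{P_2}$, the hypothesis gives $|k|(1-\sigma)>6\sigma$. By (23),
$$|n|-\sigma|k|>|m_1|+4\sigma.$$
Again assume $x>0$, and put $\chi=\sqrt{p_2}(1+\sigma|k|)/|n|$. From $e_1\le e_2$ and (22) we get $\sqrt{p_2}\le|\theta_2/v|\le\chi\sqrt{p_2}$, so $\chi\ge1$. Therefore $\sqrt{p_2}/\chi=|n|/(1+\sigma|k|)$ is at most one, and hence at least $|n|-\sigma|k|$.

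The left side of Lem. 6(ii), divided by $|v|$, is now at most
$$\sigma+\sqrt{(|m_1|+\sigma)(\chi\sqrt{p_2}+\sigma)}\le\tfrac12\big(\chi(|m_1|+4\sigma)+\sqrt{p_2}\big)<\sqrt{p_2},$$
where the first step uses $2\sqrt{AB}\le\chi A+B/\chi$. ∎

The value of $R_0$ produced by this proof is large, and we have not optimized it. Some threshold is necessary in general. For real $ab>1$, take $P_1=1/(ab-1)$ and $P_2$ small. Then (6) gives $F<\Sigma_1<\Sigma_2$ at the diagonal matrix, so $\mathcal R_{\rm pri}$ misses the corner (11). Hence $R_0(a,b)>\log\frac{ab}{ab-1}$.

### E. A uniform vanishing gap

**Theorem 6.** *Let $P_1>1$ and $\Delta=2\log\frac{\sqrt{P_1}+1}{\sqrt{P_1}-1}$. If $(R_1,R_2)\in\mathcal C$, then $(\max\{R_1-\Delta,0\},R_2)\in\mathcal R_{\rm pri}$.*

*Proof.* Letting $\alpha\to0$ in (6) shows that $\mathsf A_0\in\mathcal R_{\rm pri}$. So assume $R_1>\Delta$.

Let the pair be achievable with $K$, and let $M$ be a limit point of $M(\Gamma_1)$. Put $m=Mh_2^H/\sqrt{h_2Mh_2^H}$, or $m=0$ if the denominator vanishes. Put $J=1-|m_1|^2$. Since $mm^H\preceq M$, we have $m^H(K^{-1}+\Gamma_1)m\le1$ and $J\ge1-h_1Mh_1^H$.

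Lem. 1, applied from $\Gamma_1$ to $\Gamma_2$, gives
$$\exp(R_1+R_2)\le\Sigma_1(J+|m_2|^2).$$
For $t\in(0,1]$, (8) gives $I_0(\Gamma_1)-I_0(t\Gamma_1)\le-\log t$. Combining this with (9) at $t\Gamma_1$ and with Lem. 1 from $\Gamma_1$ to $t\Gamma_1$ gives
$$\exp R_1\le(Q+1/t)(J+t).$$
Take $t=\sqrt{J/Q}$ if $J\le Q$, and use (2) otherwise. In either case,
$$\exp(R_1/2)\le1+\sqrt{JQ}.$$

Let $\epsilon=2/(1+\sqrt{P_1})$, so that $(1-\epsilon)^2=\exp(-\Delta)$. Put
$$K'=(1-\epsilon)K+\epsilon\,\mathrm{diag}(P_1,P_2),\qquad m'=\sqrt{1-\epsilon}\,m.$$
Then $m'^H(K'^{-1}+\Gamma_1)m'\le1$. With $m_1'$ fixed, this inequality describes a disc of values of $m_0'$. Move $m_0'$ to the boundary of the disc without decreasing $|m_2'|$.

The resulting design has $J'=(1-\epsilon)J+\epsilon$, $Q'\ge(1-\epsilon)Q+\epsilon P_1$ and $\Sigma_i'\ge(1-\epsilon)\Sigma_i$. Thus $\log\min\{f',\Sigma_2'\}\ge R_1+R_2-\Delta$. By (7) and Cauchy–Schwarz,
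$$\sqrt{r'}\ge\sqrt{J'Q'}-1\ge(1-\epsilon)\sqrt{JQ}+\epsilon\sqrt{P_1}-1\ge(1-\epsilon)\exp(R_1/2).$$
So $\log r'\ge R_1-\Delta$. ∎

## VII. Numerical Results

*The corner point.* Take $(a,b,P_1,P_2)=(1/5,10,1,25)$. At the diagonal matrix, $\Sigma_1=3$, $\Sigma_2=126$ and $F=5/2$. At $R_1=1$ bit, Th. 1 allows $R_2=5.98$ bits. By (11), the true maximum is $\log_2(3/2)\approx0.58$ bit, achieved with a public primary message.

*An open set with $\mathcal C=\mathcal R_{\rm pri}$.* At $(a,b,P_1,P_2)=(-1,5,1,1)$, the two sides of (4) differ by $48\sqrt{\bar\alpha}-36\bar\alpha$. This is positive for $\alpha<1$, and Th. 4(a) applies. For all nearby channels, including those with complex $a$, condition (4) covers the rates below $R_*$ and Th. 4(a) covers the rest. Hence $\mathcal C=\mathcal R_{\rm pri}$. When $b$ is increased slightly, both (3) and (4) fail at $\alpha=1$, so the outer bound is not tight.

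*An open set with $\mathcal C=\mathcal R_{\rm pub}$.* At $(a,b,P_1,P_2)=(3,2,1/5,3/40)$, condition (3) is strict for $\alpha<1$, and $1+\kappa P_1=0$. The same argument with Th. 4(b) gives $\mathcal C=\mathcal R_{\rm pub}$ for all nearby channels. When $P_2$ is decreased slightly, both conditions again fail at $\alpha=1$.

*The gap.* The gap of Th. 6 is below one bit for $P_1\ge34$. It is about $0.58$, $0.18$ and $0.058$ bit at $P_1=20$, $30$ and $40$ dB.

## VIII. Conclusion

For $b>1$, any point of the "strong interference" outer bound that some code can reach is reached with a primary message that is entirely public or entirely private. Outside a null set of channels, one of these two schemes stays optimal near the maximum cognitive rate. For $ab\ne1$, the private scheme is optimal above a rate that does not depend on the powers. We have not determined the full capacity region for all channels. At the remaining rates, Th. 6 locates the boundary to within a gap that vanishes as $P_1$ grows.
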